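\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pot}{Pot}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{flushleft}
\huge\bf A Simple Distributed Algorithm for Potential Problems
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
In a \emph{local potential problem}, the nodes of a graph choose labels from a finite set, and the goal is a local minimum of a potential that is a sum of terms of constant radius $r$. The standard example is the \emph{locally optimal cut}. Balliu, Boudier, d'Amore, Kuhn, Olivetti, Schmid, and Suomela proved that every such problem can be solved with high probability in $O(\Delta^{2r}(\Lambda/\lambda)^2\log^6(\Lambda n/\lambda))$ rounds of the LOCAL model. Here $\Delta$ is the maximum degree, and $\lambda$ and $\Lambda$ are the minimum and maximum improvement of the potential by one node.

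We give a short, self-contained proof of this theorem, with the better bound $O((\Lambda/\lambda)\log^3 n)$. The algorithm repeatedly minimizes, inside random clusters, the potential plus a price for each changed node. Its analysis is one two-sided inequality, which shows that the number of nodes that a global optimizer would still change halves in expectation in each phase.

For constant $\Delta$ this gives $O(\log^3 n)$ randomized rounds and, by standard derandomization, $\tilde O(\log^5 n)$ deterministic rounds. For locally optimal cut we obtain $O(\min\{\Delta\log^3 n,\sqrt n\log^2 n\})$ randomized rounds.

\section{Introduction}

Balliu et al.~\cite{BBD} showed that, in graphs of constant degree, polylogarithmically many communication rounds suffice to find a locally optimal cut (Section~\ref{ssec:cuts}) and to solve any other local potential problem (Section~\ref{ssec:lpp}). This paper gives a much shorter proof of their main theorem, for all degrees and with a smaller running time.

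\subsection{Locally optimal cuts}\label{ssec:cuts}

Color the nodes of a graph with two colors, and call a node \emph{unhappy} if more than half of its neighbors share its color. A coloring without unhappy nodes is a \emph{locally optimal cut}. One always exists, since recoloring an unhappy node lowers the number of monochromatic edges. As a distributed algorithm, however, this local search is slow: each recoloring may trigger the next one, along a chain of length $\Omega(n)$.

\paragraph{Prior work.}
Already for constant maximum degree $\Delta$, the problem needs $\Omega(\log n)$ deterministic and $\Omega(\log\log n)$ randomized rounds in the LOCAL model~\cite{BHL}. Balliu et al.~\cite{BBD} gave the first nontrivial algorithm, which takes $O(\Delta^2\log^6 n)$ randomized rounds. They also proved a lower bound of $\Omega(\min\{\Delta,\sqrt n\})$ rounds for $\Delta\le cn$, where $c<1$ is any constant. Chang and Dolatabadi~\cite{CD} later removed the dependence on $\Delta$ for a relaxed problem, in which a node needs only a $(1/4-\varepsilon)$-fraction of its neighbors on the other side.

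\paragraph{Our contribution.}
Our general theorem gives $O(\Delta\log^3 n)$ randomized rounds (Corollary~\ref{cor:cut}), and a small variation gives $O(\sqrt n\log^2 n)$ (Theorem~\ref{thm:sqrt}). Hence the lower bound of~\cite{BBD} is tight up to polylogarithmic factors.

\paragraph{Open questions.}
For constant $\Delta\ge3$, the randomized complexity now lies between $\Omega(\log\log n)$ and $O(\log^3 n)$, and the deterministic complexity between $\Omega(\log n)$ and $\tilde O(\log^5 n)$. Both gaps remain open.

\subsection{Local potential problems}\label{ssec:lpp}

The number of monochromatic edges can be replaced by any \emph{potential} that is a sum of terms, each depending on the labels in a ball of constant radius $r$. Suppose that an unhappy node can always lower the potential by at least $\lambda$, and that no single node can change it by more than $\Lambda$. The task is again to make all nodes happy.

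\paragraph{Prior work.}
The main theorem of Balliu et al.~\cite[Theorem~3.7]{BBD} solves every such problem with high probability in
\begin{equation}\label{eq:old}
O\bigl(\Delta^{2r}(\Lambda/\lambda)^2\log^6(\Lambda n/\lambda)\bigr)
\end{equation}
rounds. For constant $\Delta$ this is $O(\log^6 n)$, and it becomes $\tilde O(\log^8 n)$ after derandomization. We are not aware of any other proof of this theorem.

\paragraph{Our contribution.}
We prove the bound $O((\Lambda/\lambda)\log^3 n)$ for the same class of problems (Theorem~\ref{thm:main}). The proof relies on no outside result. With the usual derandomization tools it gives $(\Lambda/\lambda)\cdot\tilde O(\log^5 n)$ deterministic rounds (Corollary~\ref{cor:det}).

\subsection{New techniques and key ideas}

\paragraph{The earlier proof.}
We keep the outline of the algorithm in~\cite{BBD}. There are $O(\log n)$ phases, and each one draws a random clustering and improves the labeling inside the clusters by brute force. The gain demanded per changed node rises slightly from phase to phase; this idea is also theirs.

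Their analysis shows that a region, once repaired, is never damaged by later phases. For this they introduce minimal improving sets and prove an inequality for splitting them. One ball-growing argument then finds improving sets of small diameter. A second one, in an auxiliary graph, localizes whole sequences of improving sets. Finally, an induction confines the remaining improving sets to the vicinity of the cluster borders of all past phases. Our proof needs none of these steps, because it never asks where the remaining work is located.

\paragraph{Algorithm (Section~\ref{sec:alg}).}
In phase $i$, changing a node has price $i\delta$, for a small $\delta>0$. We freeze a sparse random set $F_i$ of nodes that separates the graph into clusters. The clusters then minimize the potential plus the total price, exactly.

\paragraph{Key property (Section~\ref{sec:analysis}).}
Let $S_i$ be the set of nodes that phase $i$ would change if nothing were frozen. Freezing a node outside $S_i$ does no harm, so the phase misses its optimum by at most $\Lambda|S_i\cap F_i|$. On the other hand, the change on $S_{i+1}$ is worthwhile even at price $(i+1)\delta$, so at price $i\delta$ it is a missed profit of at least $\delta|S_{i+1}|$. Therefore
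\[
\delta\,|S_{i+1}|\le\Lambda\,|S_i\cap F_i|.
\]
If each node is frozen with probability at most $\delta/(2\Lambda)$, then $|S_i|$ halves in expectation. After $O(\log n)$ phases the set is empty with high probability, while the price is still below $\lambda$. At that point all nodes are happy.

\paragraph{Origins of the other ingredients.}
Repeatedly minimizing a function plus a penalty for moving is the proximal point method~\cite{Roc}. The property~\eqref{eq:final} of our output is the one in Ekeland's variational principle~\cite{Eke}, here for the Hamming distance. Comparing a clusterwise optimum with a global optimum altered on the cluster boundaries is standard in approximation schemes; see, e.g., \cite{Bak,JS}. The clustering is that of Miller, Peng, and Xu~\cite{MPX}, with the rule of Elkin and Neiman~\cite{EN} for leaving nodes unclustered. What we add is the use of the penalized objective for these problems and its analysis through the sets $S_i$.

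\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and definitions}

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes and maximum degree at most $\Delta$, where $\Delta$ may depend on $n$. The graph may carry input labels. We write $\dist(u,v)$ for the hop distance, and $\tilde O$ hides $\poly(\log\log n)$ factors.

A \emph{labeling} $\ell$ gives each node $v$ an output $\ell(v)$ from a finite set. If the problem also asks for labels on the half-edges at $v$, these are part of $\ell(v)$. The \emph{Hamming distance} $d(\ell,\ell')$ is the number of nodes $v$ with $\ell(v)\ne\ell'(v)$.

\paragraph{LOCAL model.}
In the LOCAL model~\cite{Lin}, the nodes have unique identifiers and know $n$, $\Delta$, and the problem. They communicate with their neighbors in synchronous rounds, with no limit on message size or local computation. A randomized algorithm also has private randomness at each node. \emph{With high probability} (w.h.p.) means with probability at least $1-1/n$.

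\subsection{Problems of interest}

Local potential problems are formalized as follows.

\begin{definition}[{Locally optimal problem \cite[Definition~2.7]{BBD}}]
A \emph{locally optimal problem} (LOP) of constant radius $r\ge1$ is given by finite label sets and a function $\Psi$ from labeled radius-$r$ neighborhoods to nonnegative reals. Let $\Psi_v(\ell)$ be its value on the neighborhood of $v$ under $\ell$, and let $\Pot(\ell)=\sum_{v\in V}\Psi_v(\ell)$. A node $v$ is \emph{unhappy} if some change of $\ell(v)$ alone strictly decreases both $\Psi_v$ and $\Pot$. A \emph{solution} is a labeling with no unhappy node.
\end{definition}

The largest decrease of $\Pot$ that a node can achieve alone is determined by its labeled radius-$2r$ neighborhood, and for a given $\Delta$ there are finitely many such neighborhoods. The \emph{minimum improvement} $\lambda$ is the minimum of this decrease over the neighborhoods with an unhappy center. (If there are none, the problem is trivial.) The \emph{maximum improvement} $\Lambda$ is its maximum over all neighborhoods. Thus $0<\lambda\le\Lambda$, and both are constants if $\Delta$ is constant. We use only two further facts about these numbers.
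\begin{enumerate}[label=(P\arabic*),noitemsep]
\item\label{p:min} An unhappy node can decrease $\Pot$ by at least $\lambda$ by changing its own output.
\item\label{p:max} For all labelings $\ell$ and $\ell'$, we have $\Pot(\ell)-\Pot(\ell')\le\Lambda\, d(\ell,\ell')$.
\end{enumerate}
For \ref{p:max}, go from $\ell$ to $\ell'$ by changing one node at a time.

\section{The algorithm}\label{sec:alg}

\subsection{Preliminary definitions and results}

A \emph{clustering} is a family of disjoint sets of nodes, called \emph{clusters}, each with a \emph{leader} node. Nodes in no cluster are \emph{frozen}. The next lemma is known~\cite{MPX,EN}, and we include a proof for completeness.

\begin{lemma}\label{lem:cluster}
For every $0<p\le1$ there is a random clustering with the following properties.
\begin{enumerate}[label=(\roman*),noitemsep]
\item Each node is frozen with probability at most $p$.
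\item Nodes in different clusters are at distance more than $2r$.
\item With probability at least $1-n^{-4}$, the clustering is computed in $D=O(\log n/p)$ rounds, and each cluster lies within distance $D$ of its leader.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(u,v)=\frac{p}{2r}\dist(u,v)$. Each node $u$ draws an independent exponential random variable $X_u$ of mean $1$. Node $v$ gives each $u$ in its connected component the score $s_u(v)=X_u-\rho(u,v)$. If one score $s_u(v)$ exceeds all others by more than $p$, then $v$ joins the cluster led by $u$. Otherwise $v$ is frozen.

(i) For every $t$ we have $\Pr[X_u>t+p]\ge e^{-p}\Pr[X_u\ge t]$. Conditioning on all variables except $X_u$ therefore gives
\[
\Pr[v\text{ joins }u]\ge e^{-p}\Pr[u\text{ has the top score at }v].
\]
Summing over $u$ shows that $v$ joins a cluster with probability at least $e^{-p}\ge1-p$.

(ii) Let $v$ and $w$ be in the same component. If $v$ joins $u$ and $w$ joins $u'\ne u$, then
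\[
2p<\bigl(s_u(v)-s_{u'}(v)\bigr)+\bigl(s_{u'}(w)-s_u(w)\bigr)\le2\rho(v,w)
\]
by the triangle inequality. Hence $\dist(v,w)>2r$.

(iii) With probability at least $1-n^{-4}$, all $X_u$ are at most $5\ln n$. Then a node $u$ with $\rho(u,v)>5\ln n+1$ has score below $-1$ at $v$. The top score is at least $s_v(v)\ge0$, so $u$ has no effect on the decision of $v$. It thus suffices for $v$ to look up to distance $D=\lceil 2r(5\ln n+1)/p\rceil$.
\end{proof}

\subsection{Algorithm description}\label{ssec:description}

Algorithm~\ref{alg:main} uses the parameters
\[
T=\lceil3\log_2 n\rceil,\qquad \delta=\frac{\lambda}{T+2},\qquad p=\frac{\delta}{2\Lambda}.
\]
It computes labelings $\ell_0,\dots,\ell_T$. The objective of phase $i$ is
\begin{equation}\label{eq:objective}
f_i(\ell)=\Pot(\ell)+i\delta\cdot d(\ell_{i-1},\ell).
\end{equation}

\begin{algorithm}[ht]
\caption{Solving an LOP}\label{alg:main}
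\begin{algorithmic}[1]
\State Let $\ell_0$ be an arbitrary labeling.
\For{$i=1$ to $T$}
\State Draw a fresh clustering from Lemma~\ref{lem:cluster}, and let $F_i$ be its set of frozen nodes.
\State Let $\ell_i$ minimize $f_i$ among all labelings that agree with $\ell_{i-1}$ on $F_i$.
\EndFor
\State \Return $\ell_T$
\end{algorithmic}
\end{algorithm}

The minimization can be done separately in each cluster. Indeed, by Lemma~\ref{lem:cluster}(ii), a ball of radius $r$ meets at most one cluster. So once the outputs on $F_i$ are fixed, each term of $f_i$ (a term $\Psi_v$, or the price of one node) depends on the outputs of at most one cluster. Each leader gathers the radius-$2r$ neighborhood of its cluster, minimizes the sum of the terms involving that cluster by brute force, and sends back the result. Ties are broken by a fixed rule.

We allot $O(D)$ rounds to each phase. Unless the event in Lemma~\ref{lem:cluster}(iii) fails in some phase, the nodes then carry out Algorithm~\ref{alg:main} exactly. Since $1/p=O((\Lambda/\lambda)\log n)$, the total number of rounds is $O(TD)=O((\Lambda/\lambda)\log^3 n)$.

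\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} solves every LOP w.h.p.\ in $O((\Lambda/\lambda)\log^3 n)$ rounds of the randomized LOCAL model. For $\Delta=O(1)$, this is $O(\log^3 n)$ rounds.
\end{theorem}

Correctness is proved in Section~\ref{sec:analysis}. Since $\lambda\le\Lambda$, the theorem implies the bound~\eqref{eq:old}.\footnote{Some estimates in~\cite{BBD} use $\Lambda$ as a bound on the change of a single term $\Psi_v$. If $\Lambda$ is read in that way, then \ref{p:max} holds with $(\Delta^r+1)\Lambda$ in place of $\Lambda$. Our proof then gives $O(\Delta^r(\Lambda/\lambda)\log^3 n)$ rounds, which still implies~\eqref{eq:old}.}

\begin{corollary}\label{cor:cut}
A locally optimal cut can be found w.h.p.\ in $O(\Delta\log^3 n)$ rounds.
\end{corollary}

\begin{proof}
Let $\Psi_v$ be half the number of monochromatic edges at $v$. Then $r=1$, the potential counts the monochromatic edges, and \ref{p:min} and \ref{p:max} hold with $\lambda=1$ and $\Lambda=\Delta$.
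\end{proof}

\subsection{Derandomization}

As in~\cite{BBD}, a deterministic algorithm follows from the general derandomization of~\cite{GKM,GHK}, combined with the network decomposition of~\cite{GG}.

\begin{theorem}[\cite{GKM,GHK,GG}]
Consider a labeling problem whose solutions can be verified deterministically in $O(1)$ rounds. If a $t$-round randomized LOCAL algorithm, $t\ge1$, solves it with failure probability less than $1/n$, then a deterministic LOCAL algorithm solves it in $t\cdot\tilde O(\log^2 n)$ rounds.
\end{theorem}

Happiness can be verified in $2r$ rounds, and the failure probability obtained in Section~\ref{sec:analysis} is less than $1/n$. This gives the following.

\begin{corollary}\label{cor:det}
Every LOP can be solved deterministically in $(\Lambda/\lambda)\cdot\tilde O(\log^5 n)$ rounds. This is $\tilde O(\log^5 n)$ for $\Delta=O(1)$, and $\Delta\cdot\tilde O(\log^5 n)$ for locally optimal cut.
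\end{corollary}

\section{Analysis of the algorithm}\label{sec:analysis}

We analyze Algorithm~\ref{alg:main} as written, with no limit on the length of a phase, and account for that limit at the end. Define $f_{T+1}$ by~\eqref{eq:objective} as well. For $1\le i\le T+1$, let $\ell_i^\star$ minimize $f_i$ over \emph{all} labelings, with ties broken by a fixed order, and let
\[
S_i=\{v\in V:\ell_i^\star(v)\ne\ell_{i-1}(v)\}.
\]
The nodes never compute $\ell_i^\star$ or $S_i$. Both are determined by $\ell_{i-1}$, and so they are fixed before $F_i$ is drawn.

\begin{lemma}\label{lem:key}
For $1\le i\le T$,
\[
\delta\,|S_{i+1}|\;\le\;f_i(\ell_i)-f_i(\ell_i^\star)\;\le\;\Lambda\,|S_i\cap F_i|.
\]
\end{lemma}

\begin{proof}
For the right inequality, take $\ell_i^\star$ and reset the nodes of $S_i\cap F_i$ to their outputs in $\ell_{i-1}$. By \ref{p:max}, this raises the potential by at most $\Lambda|S_i\cap F_i|$, and it does not raise the distance from $\ell_{i-1}$. The resulting labeling $\ell'$ agrees with $\ell_{i-1}$ on $F_i$, so it is a candidate in phase $i$. Hence
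\[
f_i(\ell_i)\le f_i(\ell')\le f_i(\ell_i^\star)+\Lambda|S_i\cap F_i|.
\]

For the left inequality, consider the move from $\ell_i$ to $\ell_{i+1}^\star$, which changes $|S_{i+1}|$ nodes. It lowers the potential by at least $(i+1)\delta|S_{i+1}|$, because $f_{i+1}(\ell_{i+1}^\star)\le f_{i+1}(\ell_i)=\Pot(\ell_i)$. It raises the distance from $\ell_{i-1}$ by at most $|S_{i+1}|$. Hence
\[
f_i(\ell_i^\star)\le f_i(\ell_{i+1}^\star)\le f_i(\ell_i)-(i+1)\delta|S_{i+1}|+i\delta|S_{i+1}|=f_i(\ell_i)-\delta|S_{i+1}|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $F_i$ is independent of $S_i$ and contains each node with probability at most $p$. By Lemma~\ref{lem:key},
\[
\Ex|S_{i+1}|\le\frac{\Lambda p}{\delta}\,\Ex|S_i|=\frac12\,\Ex|S_i|.
\]
Therefore $\Pr[S_{T+1}\ne\emptyset]\le\Ex|S_{T+1}|\le n2^{-T}\le n^{-2}$. If $S_{T+1}=\emptyset$, then $\ell_T$ itself minimizes $f_{T+1}$, that is,
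\begin{equation}\label{eq:final}
\Pot(\ell_T)-\Pot(\ell)\le(T+1)\delta\cdot d(\ell_T,\ell)\qquad\text{for every labeling }\ell.
\end{equation}
In particular, one node can lower the potential by at most $(T+1)\delta<\lambda$. By \ref{p:min}, no node is unhappy.

The implementation in Section~\ref{ssec:description} has the claimed running time, and it fails to output $\ell_T$ with probability at most $Tn^{-4}<n^{-2}$. The total failure probability is thus less than $2n^{-2}\le1/n$.
\end{proof}

\section{A degree-independent bound for locally optimal cut}

The proof of the main theorem is complete. As a further application of Lemma~\ref{lem:key}, we improve Corollary~\ref{cor:cut} for large $\Delta$ by letting the freezing probability depend on the degree.

\begin{theorem}\label{thm:sqrt}
In every simple $n$-node graph, a locally optimal cut can be found w.h.p.\ in $O(\sqrt n\log^2 n)$ rounds of the randomized LOCAL model.
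\end{theorem}

\begin{proof}
Isolated nodes are always happy, so we ignore them. Run Algorithm~\ref{alg:main} with $\lambda=1$ and with two changes to the clustering. Put $p_v=\delta/(2\deg(v))$. First, let $\rho$ be the shortest-path metric in which the edge $\{v,w\}$ has length $(p_v+p_w)/2$. Second, let $v$ join $u$ if $s_u(v)$ exceeds all other scores at $v$ by more than $p_v$.

The proof of Lemma~\ref{lem:cluster}(i) shows that $v$ is frozen with probability at most $p_v$. If adjacent nodes $v$ and $w$ were in different clusters, the proof of (ii) would give $p_v+p_w<2\rho(v,w)\le p_v+p_w$. So no edge joins two clusters. As the potential is a sum over edges, the minimization again splits over the clusters.

Resetting a node $v$ raises the potential by at most $\deg(v)$. The proof of Lemma~\ref{lem:key} therefore gives $\delta|S_{i+1}|\le\sum_{v\in S_i\cap F_i}\deg(v)$. By the choice of $p_v$, we again have $\Ex|S_{i+1}|\le\Ex|S_i|/2$, and correctness follows as before.

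It remains to bound the length of a phase. As in (iii), with probability at least $1-n^{-4}$, each node $v$ only needs to explore the paths of length at most $5\ln n+1$ that start at $v$. Suppose that such a path reaches hop distance $k\ge1$ from $v$. Then it contains nodes $w_1,\dots,w_k$ with $\dist(v,w_j)=j$. Every node of $G$ is adjacent to at most three of them, which gives the folklore bound $\sum_j\deg(w_j)\le3n$. By the Cauchy--Schwarz inequality,
\[
5\ln n+1\ge\frac12\sum_{j=1}^k p_{w_j}=\frac\delta4\sum_{j=1}^k\frac1{\deg(w_j)}\ge\frac{\delta k^2}{12n}.
\]
Since $1/\delta=O(\log n)$, we get $k=O(\sqrt n\log n)$. Hence (iii) holds with $D=O(\sqrt n\log n)$, and the $T$ phases take $O(\sqrt n\log^2 n)$ rounds.
\end{proof}

\end{document}
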